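\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\bU}{\mathbb U}
\newcommand{\bV}{\mathbb V}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calI}{\mathcal I}
\newcommand{\calD}{\mathcal D}
\newcommand{\g}{\mathfrak g}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ad}{ad}

\title{A universal lower bound on the invariance proximity of complete Koopman dictionaries for generic control systems}
\author{Claude}
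\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Guarantees for Koopman-based control often assume an invariant dictionary, in the hope that approximate invariance can be reached by enlarging, learning or pruning the dictionary. We measure approximate invariance by the invariance proximity, that is, the largest relative $L^2$ prediction error over all observables in the dictionary and all piecewise constant inputs on a given horizon. For an open and dense set of smooth control-affine systems, sampled uniformly on a compact convex set, we prove that its lower limit is at least $1/2$ along every sequence of dictionaries that becomes dense in~$L^2$. The constant does not depend on the system, the dimension, the horizon or the size of the input set. The sampled set need not be forward invariant, and the system may be contracting. Generically, there is also a positive lower bound valid for all dictionaries containing the state. The results apply to the van der Pol oscillator and the damped Duffing oscillator.

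\section{Introduction}

Extended dynamic mode decomposition (EDMD; \cite{WKR}) approximates the Koopman operator on a finite-dimensional space of observables, the dictionary. If the dictionary is invariant, the only error comes from the finite amount of data. Under this assumption, Bold, Gr\"une, Schaller and Worthmann~\cite{BGSW} proved practical asymptotic stability of model predictive control (MPC) with a bilinear EDMD surrogate. For systems violating the assumption, they suggest making the dictionary approximately invariant by subspace identification. We ask whether such dictionaries exist.

The standard measure of approximate invariance is the invariance proximity of Haseli and Cort\'es~\cite{HC1,HC2}. It is the sine of the largest principal angle between the dictionary and its image, and it equals the worst-case relative error of EDMD. It underlies current methods for validating and pruning dictionaries~\cite{CBLBC,SC}. It may increase when observables are added~\cite[Example~1]{MCWLL}, although EDMD converges strongly as the dictionary becomes dense~\cite{KM}. This leaves open whether a better choice of observables gives both density and near invariance.

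Known obstructions mostly concern exact invariance. There are topological ones for autonomous systems~\cite{LOS} and structural ones for linear lifted control systems~\cite{HW,SHCZ}. Closest to our question, Katayama and Susuki~\cite{KS} show that an exact bilinear embedding requires a finite-dimensional Lie algebra. They suggest that such embeddings are nongeneric and leave a quantitative theory to future work. Positive residuals for shared dictionaries of a fixed size are obtained in~\cite{KD}. These results do not bound the error uniformly in the size of the dictionary.

We make three contributions. First, we introduce a richness condition on the Lie algebra of a smooth control-affine system and show that it is open and dense. Second, for rich systems sampled uniformly on a compact convex set, we prove the following for every horizon and every $\theta<1/2$. Once a dictionary approximates the monomials up to a certain degree well enough, its invariance proximity over the horizon exceeds~$\theta$, whatever else it contains (Theorem~\ref{thm:main}). Third, we deduce a positive lower bound for all dictionaries containing the state, under a further generic condition. We also deduce that the projection error of the generator diverges as the dictionary becomes dense, if the sampling distribution may be transported by the flow for an arbitrarily short time.

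The proof starts from the symmetry of the angle between two subspaces of equal dimension. Because of it, a nearly invariant dictionary is also nearly invariant under the maps obtained by following one input forwards and a nearby input backwards. For a rich system, some of these maps send the sampled set into itself while stretching it near a point, even if the system contracts. We show that the dictionary must then contain oscillations of ever higher frequency, which is impossible in finite dimension. Almost invariant finite-dimensional subspaces were studied by Halmos~\cite{Hal}, and we borrow the idea of localization in position and frequency from semiclassical analysis~\cite{Zw}. No result from these theories is needed.

Section~\ref{sec:setting} introduces the invariance proximity. Section~\ref{sec:rich} treats richness and formulates the problem. The main results are proved in Section~\ref{sec:main} and applied to examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes.

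\medskip
\noindent\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms and the induced operator norms. For a closed subspace $V$ of $L^2(\bX)$, $P_V$ is the orthogonal projection and $Q_V=I-P_V$. Real spaces are complexified when needed, which changes no operator norm. The Lie bracket is $[g,h]=\ad_g h=(Dh)g-(Dg)h$, and $F^*g=(DF)^{-1}(g\circ F)$ is the pull-back by a diffeomorphism~$F$. Smooth means $C^\infty$. Spaces of smooth maps carry the topology of locally uniform convergence of all derivatives.

\section{Koopman-based prediction and invariance proximity}\label{sec:setting}

We consider
\begin{equation}\label{eq:sys}
\dot x(t)=g_0(x(t))+\sum_{i=1}^m g_i(x(t))\,u_i(t)
\end{equation}
with $m\ge1$ and smooth vector fields on $\R^n$. Inputs are piecewise constant with values in a compact set $\bU\subset\R^m$. States are sampled uniformly from a compact convex set $\bX\subset\R^n$. Both sets have nonempty interior. The horizon $T>0$ is such that the solutions starting in~$\bX$ exist on $[0,T]$; they may leave~$\bX$. The flow $F_u^t(\hat x)=x(t;\hat x,u)$ is a diffeomorphism from a neighborhood of~$\bX$ onto its image, and the Koopman operator is
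\[
\calK^t_u\varphi=(\varphi\circ F_u^t)|_\bX\in L^2(\bX),\qquad\varphi\in L^2_{\rm loc}(\R^n).
\]
For a constant input value $\bar u$, the generator is $\calL^{\bar u}=(g_0+\sum_i\bar u_ig_i)\cdot\nabla$.

A \emph{dictionary} is a finite-dimensional space $\bV\subset L^2_{\rm loc}(\R^n)$ whose Gram matrix in $L^2(\bX)$ is invertible. We identify it with its restriction to~$\bX$ when taking projections. A sequence of dictionaries $(\bV_j)$ is \emph{complete} if $P_{\bV_j}\to I$ strongly in $L^2(\bX)$. It need not be nested and may depend on the system.

\begin{definition}[Invariance proximity]\label{def:prox}
The invariance proximity of $\bV$ on the horizon~$T$ is
\begin{equation}\label{eq:prox}
\calI_T(\bV)=\sup\frac{\|Q_\bV\calK^t_u\varphi\|}{\|\calK^t_u\varphi\|}\in[0,1],
\end{equation}
where the supremum is over all inputs~$u$, all $t\in[0,T]$ and all $\varphi\in\bV$ with $\calK^t_u\varphi\ne0$. Restricting the supremum to zero-order-hold inputs with sampling period~$\Delta t$ defines $\calI_{T,\Delta t}(\bV)\le\calI_T(\bV)$.
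\end{definition}

This is the quantity of~\cite{HC1}, maximized over the operators that occur in a prediction horizon. Let $\Psi$ be a basis of~$\bV$. Every surrogate of the form $\Psi(x(t))\approx A(t,u)\Psi(\hat x)$ predicts $\calK^t_u\varphi$ by an element of~$\bV$, so its worst-case relative error is at least $\calI_T(\bV)$. This covers bilinear generator EDMD, models depending nonlinearly on the input, and multi-step predictors, with any amount of data. If $\bV$ is invariant under all generators, then $\calI_T(\bV)=0$.

We first record that the dictionary cannot lose dimension along the flow.

\begin{lemma}\label{lem:rank}
Fix an input~$u$.
\begin{enumerate}
\item[(i)] If $\calK^t_u|_\bV$ is not injective for some $t\le T$, then there is a first such time $t_0>0$. For some $\varphi\in\bV$, the quotient in~\eqref{eq:prox} tends to~$1$ as $t\nearrow t_0$.
\item[(ii)] If the quotient in~\eqref{eq:prox} is at most $\theta<1$ for all $t\le T$ and all $\varphi$, then
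$\dist(\varphi,\calK^t_u\bV)\le\theta\|\varphi\|$ for all $t\le T$ and $\varphi\in\bV$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $t\mapsto\calK^t_u|_\bV$ is continuous, and its value at $t=0$ is injective. Hence $t_0$ exists and is positive. Let $\varphi\neq0$ satisfy $\calK^{t_0}_u\varphi=0$. For $t<t_0$, the function $\calK^t_u\varphi$ is nonzero and vanishes outside $E_t=\{x\in\bX:F^t_u(x)\notin F^{t_0}_u(\bX)\}$. The measure of $E_t$ tends to zero as $t\nearrow t_0$. Since $\bV$ has finite dimension, $\|P_\bV\mathbf 1_{E_t}\|\to0$, which proves~(i).

In the situation of~(ii), it follows that $\calK^t_u\bV$ and $\bV$ have the same dimension. Their largest principal angle is therefore the same from either side.
\end{proof}

\section{Richness of the Lie algebra and problem formulation}\label{sec:rich}

Let $\g$ be the Lie algebra generated by $g_0,\dots,g_m$, and let $\g_0$ be the ideal generated by $g_1,\dots,g_m$. Thus $\g_0$ is the smallest linear space that contains $g_1,\dots,g_m$ and is invariant under $\ad_{g_0},\dots,\ad_{g_m}$. We have $\g=\R g_0+\g_0$ and $[\g,\g]\subset\g_0$.

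A vector field $Z$ \emph{points inwards} if there is $\tau_0>0$ with $x+\tau_0Z(x)\in\inte\bX$ for all $x\in\bX$. This property persists under small uniform perturbations of~$Z$. By convexity, there is $b>0$ with
\begin{equation}\label{eq:margin}
\dist\big(x+\tau Z(x),\R^n\setminus\bX\big)\ge b\tau\qquad\forall\,x\in\bX,\ \tau\in[0,\tau_0].
\end{equation}
We regard a tuple $Y=(Y_1,\dots,Y_\ell)$ of smooth vector fields as an $n\times\ell$ matrix function and set $H_Y(z)=Y(x)^\top\xi$ for $z=(x,\xi)\in\bX\times\R^n$.

\begin{definition}[Richness]\label{def:rich}
The tuple $Y$ is \emph{rich} if there is $z_0=(x_0,\xi_0)$ with $x_0\in\inte\bX$ and $\xi_0\ne0$ such that the following holds.
\begin{enumerate}
\item[(S)] There is $c_0>0$ with $|H_Y(z)-H_Y(z_0)|\ge c_0|z-z_0|$ for all $z\in\bX\times\R^n$.
\item[(E)] Some combination $Z=Y\zeta$, $\zeta\in\R^\ell$, points inwards and satisfies $Z(x_0)=0$ and $DZ(x_0)^\top\xi_0=\xi_0$.
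\end{enumerate}
A Lie algebra is rich if it contains a rich tuple.
\end{definition}

Condition~(S) says that the fields distinguish an oscillation at position~$x_0$ with frequency~$\xi_0$ from all others. It holds whenever the span of~$Y$ contains the affine fields, since
\[
|x-x_0|\,|\xi_0|\le|x-x_0|\,|\xi|+\operatorname{diam}(\bX)\,|\xi-\xi_0|.
\]
Condition~(E) asks for an inward field with an unstable equilibrium. An example is
\begin{equation}\label{eq:Z}
Z(x)=(2\chi(x)-1)(x-x_0),
\end{equation}
where $\chi\in C_c^\infty(\inte\bX)$ equals one near~$x_0$. This field may be any combination of Lie brackets, so (E) does not require the system to be unstable.

\subsection{Richness is generic}

\begin{lemma}\label{lem:open}
Let $Y$ be rich. Then the linear map
\begin{equation}\label{eq:onto}
\R^\ell\ni p\mapsto\big(Y(x_0)p,\ D(Yp)(x_0)^\top\xi_0\big)\in\R^{2n}
\end{equation}
is onto. Moreover, there are $c,r_0>0$ such that every $\tilde Y$ sufficiently close to $Y$ in $C^1(\bX)$ is rich and satisfies
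\begin{equation}\label{eq:sep}
|H_{\tilde Y}(z)-H_{\tilde Y}(z')|\ge c|z-z'|,\qquad|\tilde Y(x)^\top\xi|\ge c|\xi|
\end{equation}
for all $z=(x,\xi)\in\bX\times\R^n$ and all $z'$ with $|z'-z_0|\le r_0$.
\end{lemma}
\begin{proof}
Condition (S) gives $|DH_Y(z_0)v|\ge c_0|v|$. Up to the order of the components, \eqref{eq:onto} is the transpose of $DH_Y(z_0)$, so it is onto.

Suppose that the first inequality in~\eqref{eq:sep} fails with $c=c_0/2$ for sequences $\tilde Y_k\to Y$, $z_k'\to z_0$ and~$z_k$. If $z_k\to z_0$, the difference on the left equals $DH_Y(z_0)(z_k-z_k')+o(|z_k-z_k'|)$. If a subsequence of $z_k$ stays away from~$z_0$, the left side is at least $c_0|z_k-z_0|-o(1)(1+|z_k|)$. Both cases are contradictory. The second inequality follows from the first by scaling $\xi$ to infinity.

Hence $\tilde Y$ satisfies~(S). Since \eqref{eq:onto} is onto, a small change of~$\zeta$ restores the two equations in~(E), and the resulting field still points inwards.
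\end{proof}

In particular, a Lie algebra is rich if its closure in $C^1(\bX,\R^n)$ contains a rich tuple. This is the case if it is dense. To show that density is generic, we adapt the classical idea of producing brackets from fast oscillations~\cite{KJ}.

\begin{proposition}\label{prop:generic}
The systems $(g_0,\dots,g_m)$ for which $\g_0$ is dense in $C^1(\bX,\R^n)$ form a residual set. Those for which $\g$ is rich form an open and dense set. Both statements also hold in the space of drifts~$g_0$ if $g_1,\dots,g_m$ are fixed and have no common zero in~$\bX$.
\end{proposition}
\begin{proof}
For a smooth field $Z$ and $\eta>0$, the set of systems with $\dist_{C^1(\bX)}(Z,\g_0)<\eta$ is open. We show that it is dense. Baire's theorem, separability of $C^1(\bX,\R^n)$ and Lemma~\ref{lem:open} then give the claims.

By Sard's theorem, we may assume that $g_0,\dots,g_m$ have no common zero in~$\bX$. Cover $\bX$ by finitely many open balls such that, on the closure of each, $v^\top g_i>0$ for some index~$i$ and some constant vector~$v$. These inequalities persist under small perturbations. By openness, finitely many targets can be treated one after the other. Using a partition of unity, we may thus assume that $Z$ is supported in one such ball.

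On this ball there is a smooth function $\sigma$ with $g_i\cdot\nabla\sigma=1$. Indeed, extend $g_i$ from the ball to a bounded field with $\inf v^\top g_i>0$, and take the signed travel time from the hyperplane $v^\top x=0$. Let $\chi$ be supported in the ball and equal to one on the support of~$Z$. With
\[
W_\pm=2^{-1/2}\big(Z-\tfrac12(Z\cdot\nabla\sigma)g_i\pm\chi g_i\big)
\]
we have $Z=(W_+\cdot\nabla\sigma)W_+-(W_-\cdot\nabla\sigma)W_-$. It therefore suffices to approximate $(W\cdot\nabla\sigma)W$, for $W$ supported in the ball, without changing~$g_i$.

Choose $j\neq i$ and an integer $r\geq2$, and replace $g_j$ by
\[
\tilde g_j=g_j+2\omega^{-r}\cos(\omega\sigma)W.
\]
As $\omega\to\infty$, the perturbation tends to zero in $C^{r-1}$, and $r$ is arbitrary. Let $\pi$ be a polynomial such that $\pi$ vanishes to order $r+2$ at $0$ and~$-1$, and $\pi-1$ vanishes to order $r+2$ at~$1$. Since $\ad_{g_i}(e^{\pm\ii\omega\sigma}W)=e^{\pm\ii\omega\sigma}(\pm\ii\omega+\ad_{g_i})W$, we obtain
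\[
A:=\omega^r\,\pi\big(\ad_{g_i}/(\ii\omega)\big)\tilde g_j=e^{\ii\omega\sigma}W+O(\omega^{-2})\qquad\text{in }C^2(\bX).
\]
The field $A$ belongs to the complexified Lie algebra of the perturbed system. Hence the real field
\[
\frac{\ii}{2\omega}[A,\bar A]=(W\cdot\nabla\sigma)W+O(\omega^{-1})\qquad\text{in }C^1(\bX)
\]
belongs to its ideal~$\g_0$. If $g_1,\dots,g_m$ have no common zero in~$\bX$, we can always take $i\ge1$ and $j=0$.
\end{proof}

\subsection{Problem statement}

We ask how small $\calI_T(\bV_j)$ can be along a complete sequence, and how small $\calI_T(\bV)$ can be if $\bV$ merely contains the coordinate functions. We work under the following hypothesis, which is generic by Proposition~\ref{prop:generic}.

\begin{assumption}[Richness]\label{ass:rich}
The Lie algebra $\g$ of system~\eqref{eq:sys} is rich on~$\bX$.
\end{assumption}

\section{Lower bound on the invariance proximity}\label{sec:main}

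We first realize a rich tuple by variations of a single input, in the spirit of universal nonsingular controls~\cite{Cor,Son}.

\begin{lemma}\label{lem:variation}
Let Assumption~\ref{ass:rich} hold. There is $\Delta_0>0$ with the following property. For every $\Delta t\in(0,\Delta_0]$, there are zero-order-hold inputs $u(p)$ and times $t(p)\in(0,T)$, indexed by $p$ near $0\in\R^\ell$, such that $F_p(x):=F^{t(p)}_{u(p)}(x)$ is smooth in $(x,p)$ and the tuple $(DF_0)^{-1}\partial_pF_p|_{p=0}$ is rich.
\end{lemma}
\begin{proof}
Only short times will be used, so we may cut off the vector fields far from~$\bX$. Let $u:[0,t]\to\inte\bU$ and $v:[0,t]\to\R^m$ be piecewise constant. The variational equation gives
\[
(DF^t_u)^{-1}\,\partial_\epsilon F^t_{u+\epsilon v}\big|_{\epsilon=0}=Y_{u,v}:=\int_0^t\sum_{i=1}^mv_i(s)\,(F^s_u)^*g_i\,\mathrm ds.
\]
Let $\mathcal Y(u)$ be the linear space of all $Y_{u,v}$, and let $F_u$ be the flow at the final time. For the concatenation $u*u'$ we have
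\begin{equation}\label{eq:concat}
\mathcal Y(u*u')=\mathcal Y(u)+F_u^*\,\mathcal Y(u').
\end{equation}

Call a field $W$ \emph{attainable} if there are inputs $u_k$ with durations tending to zero and $W_k\in\mathcal Y(u_k)$ with $W_k\to W$ in $C^\infty$. Then $F_{u_k}\to\mathrm{id}$ in $C^\infty$. By~\eqref{eq:concat}, finitely many attainable fields are attainable along a common sequence of inputs. The attainable fields thus form a linear space. Short constant inputs show that it contains $g_1,\dots,g_m$.

Let $W$ be attainable, let $\bar u\in\inte\bU$, and let $\Phi^s$ be the flow of $\bar g=g_0+\sum_i\bar u_ig_i$. Then
\[
s^{-1}\big(F_{u_k}^*(\Phi^s)^*W_k-W_k\big)\in\mathcal Y\big(u_k*\bar u|_{[0,s]}*u_k\big).
\]
Letting first $k\to\infty$ and then $s\to0$, a diagonal argument shows that $[\bar g,W]$ is attainable. The fields $\bar g$ have the same span as $g_0,\dots,g_m$. Hence every field in $\g_0$ is attainable.

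Now fix $\bar u$ and write a rich tuple in~$\g$ as $Y_k=c_k\bar g+Y_k'$ with $Y'_k\in\g_0$. By the above, there are $t<T$, an input~$u$ and variations $v_1,\dots,v_\ell$ such that the fields
\begin{equation}\label{eq:fields}
c_k(F_u^t)^*\bar g+Y_{u,v_k},\qquad k=1,\dots,\ell,
\end{equation}
are as close to $Y_k$ in $C^1(\bX)$ as we wish. Appending a short piece, we may assume that $u=\bar u$ and $v_k=0$ from some time before~$t$ up to~$T$. The sample-and-hold versions of $u$ and $v_k$ converge boundedly and in $L^1$ as $\Delta t\to0$. The corresponding fields~\eqref{eq:fields} therefore converge in $C^1(\bX)$, and by Lemma~\ref{lem:open} they form a rich tuple for small~$\Delta t$. With these versions, take $u(p)=u+\sum_kp_kv_k$ and $t(p)=t+\sum_kc_kp_k$.
\end{proof}

Next, we quantify how well a subspace represents oscillations near $z_0$. For $\lambda>0$, $z=(y,\eta)$ and $e\in H^1_0(\inte\bX)$, let
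\[
D_\lambda=\frac{\nabla}{\ii\lambda},\qquad
\calD_{\lambda,z}(e)=\int_\bX|x-y|^2|e|^2+|D_\lambda e-\eta e|^2\,\mathrm dx.
\]
This form is small if $e$ is concentrated near~$y$ and oscillates with frequency close to~$\lambda\eta$. Given $r,C>0$ and a closed subspace $V\subset L^2(\bX)$, define
\begin{equation}\label{eq:mass}
\beta_V(\lambda)=\inf\big\{\|P_Ve\|^2+C\,\calD_{\lambda,z}(e):\ e\in H_0^1,\ \|e\|=1,\ |z-z_0|\le r\big\}.
\end{equation}
A \emph{deformation tangent to $Y$} is a smooth map $(x,p)\mapsto\gamma_p(x)$, defined near $\bX\times\{0\}$, with $\gamma_0=\mathrm{id}$ and $\partial_p\gamma_p|_{p=0}=Y$.

The following proposition is the key step. It raises the frequency without any loss in the lower bound on~$\beta$, although each step incurs an error of size~$\theta$.

\begin{proposition}\label{prop:transport}
Let $Y$ be rich, let $\gamma^+$ and $\gamma^-$ be deformations tangent to~$Y$, and let $0\le\theta<1/2$. Then there are $a>1$, constants $r,C,\lambda_0>0$, and compact sets $\mathcal P^\pm\subset\R^\ell$ in any prescribed neighborhood of~$0$, such that the following holds for either sign. For $p\in\mathcal P^\pm$, the map $\gamma^\pm_p$ sends $\bX$ into $\inte\bX$, so that $K_p\varphi=\varphi\circ\gamma^\pm_p$ acts on $L^2(\bX)$. If closed subspaces $V,W\subset L^2(\bX)$ satisfy
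\begin{equation}\label{eq:almost}
\|Q_VK_pP_W\|\le\theta\|K_p\|\qquad\forall\,p\in\mathcal P^\pm,
\end{equation}
then, for all $\lambda\ge\lambda_0$,
\[
\beta_W(\lambda)\ge\tfrac12\quad\Longrightarrow\quad\beta_V(a\lambda)\ge\tfrac12.
\]
\end{proposition}
\begin{proof}
We drop the sign. The objects $\delta$, $\tau$, $\mathcal P$, $r$, $C$, $k$, $\lambda_0$ below are chosen in this order. Each numerical constant only has to be sufficiently small or large given the earlier choices, so the same constants serve both signs. Since $\theta<1/2$, we can fix $\delta>0$ such that, with $\kappa=\sqrt{1+\delta}$,
\begin{equation}\label{eq:delta}
\delta+\kappa\Big(\sqrt{2\theta^2\kappa^2+\delta}+\delta\Big)\le\frac1{\sqrt2}.
\end{equation}

\emph{Step 1: the maps.} For small~$p$, the map $\gamma_p$ is a diffeomorphism between neighborhoods of~$\bX$. Put
\[
J_p=\det D\gamma_p,\qquad Y^p=(\partial_p\gamma_p)\circ\gamma_p^{-1},\qquad\tilde Y^p=(D\gamma_p)^{-1}\partial_p\gamma_p.
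\]
We only use $p$ so small that $|J_p^{-1}-1|\le\delta$ on~$\bX$ and $Y^p$ satisfies~\eqref{eq:sep}.

The map $G(p)=(\gamma_p(x_0),D\gamma_p(x_0)^\top\xi_0)$ has the surjective derivative~\eqref{eq:onto} at~$0$. By~(E), $G(\tau\zeta)=(x_0,(1+\tau)\xi_0)+O(\tau^2)$. Hence, for small $\tau>0$, there is $p_*=\tau\zeta+O(\tau^2)$ with $G(p_*)=(x_0,a\xi_0)$, where $a=1+\tau$. Since $\gamma_{p_*}=\mathrm{id}+\tau Z+O(\tau^2)$, the margin~\eqref{eq:margin} gives $\gamma_{p_*}(\bX)\subset\inte\bX$. Fix such a~$\tau$, and let $\mathcal P$ be a small closed ball about~$p_*$ on which this inclusion persists.

By the implicit function theorem, if $r\le r_0$ is small, then for every $z'=(x',\xi')$ with $|z'-z_0|\le r$ there is $p_0$ in the concentric ball of half the radius such that
\begin{equation}\label{eq:match}
\gamma_{p_0}(x')=x_0,\qquad D\gamma_{p_0}(x')^\top\xi_0=a\xi'.
\end{equation}

For $p\in\mathcal P$, the function $K_p^*q$ equals $(q/J_p)\circ\gamma_p^{-1}$ on $\gamma_p(\bX)$ and vanishes elsewhere. Thus $K_pK_p^*$ is multiplication by $J_p^{-1}$, and $\|K_p\|\le\kappa$. For smooth~$\varphi$ we have $\partial_{p_l}K_p\varphi=K_p(Y^p_l\cdot\nabla\varphi)=\tilde Y^p_l\cdot\nabla K_p\varphi$. Taking adjoints gives, in the sense of distributions,
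\begin{equation}\label{eq:adjoint}
\partial_{p_l}K_p^*q=-\dive(Y^p_l\,K_p^*q),\qquad
\partial_{p_l}K_p^*e=-K_p^*\dive(\tilde Y^p_l\,e)
\end{equation}
for $q\in L^2(\bX)$ and $e\in H^1_0$.

\emph{Step 2: Fourier transform in the parameter.} Assume $\beta_W(\lambda)\ge1/2$. Let $|z'-z_0|\le r$, and let $e\in H_0^1$ satisfy
\begin{equation}\label{eq:e}
\|e\|=1,\qquad C\,\calD_{a\lambda,z'}(e)\le\tfrac12.
\end{equation}
Put $q=Q_Ve$. It suffices to show $\|q\|\le1/\sqrt2$, because then $\|P_Ve\|^2\ge1/2$.

Take $p_0$ from~\eqref{eq:match} and a real function $k\in C_c^\infty(\R^\ell)$ with $\|k\|=1$. By dilation, $\epsilon:=\|\nabla k\|$ can be made arbitrarily small. For large~$\lambda$, we have $p=p(s):=p_0+s/\lambda\in\mathcal P$ on the support of~$k$. Define $f,h\in L^2(\R^\ell\times\bX)$ by
\[
f(s)=k(s)K^*_{p(s)}q,\qquad h(s)=k(s)K^*_{p(s)}e.
\]
Then $\|f\|\le\kappa\|q\|$ and $\|h\|\le\kappa$. From $\langle q,e\rangle=\|q\|^2$, $\|K_pK_p^*-I\|\le\delta$ and~\eqref{eq:almost}, we get
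\begin{equation}\label{eq:basic}
|\langle f,h\rangle|\ge\|q\|^2-\delta\|q\|,\qquad\|P_Wf\|\le\theta\kappa\|q\|.
\end{equation}

Let $\hat f(\omega)=(2\pi)^{-\ell/2}\int e^{\ii\omega\cdot s}f(s)\,\mathrm ds$. This transform is unitary, commutes with~$P_W$, and turns $\ii\nabla_s$ into multiplication by~$\omega$. Write $\bar Y=Y^{p_0}$ and $\omega_0=H_{\bar Y}(z_0)$. Let $\Omega$ be the ball of radius $cr/2$ about~$\omega_0$, and let $\|\cdot\|_\Omega$ be the norm of $L^2(\Omega\times\bX)$. Below, $o(1)$ refers to $\lambda\to\infty$ for fixed $C$ and~$k$, uniformly in $z'$, $e$, $V$ and~$W$.

\emph{Step 3: $\hat h$ is concentrated in $\Omega$.} The second identity in~\eqref{eq:adjoint} gives
\[
(\ii\nabla_s-\omega_0)h=\ii(\nabla k)K_p^*e+kK_p^*\Big[\big((\tilde Y^p)^\top D_\lambda-\omega_0\big)e-\ii\lambda^{-1}(\dive\tilde Y^p)e\Big],
\]
where the divergence is taken columnwise. By~\eqref{eq:match}, $\omega_0=a\,\tilde Y^{p_0}(x')^\top\xi'$. Hence
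\[
\big((\tilde Y^p)^\top D_\lambda-\omega_0\big)e=a\,\tilde Y^p(x)^\top(D_{a\lambda}-\xi')e+a\big(\tilde Y^p(x)-\tilde Y^{p_0}(x')\big)^\top\xi'e.
\]
By~\eqref{eq:e}, the norm of this function is at most $C_1C^{-1/2}+o(1)$, with $C_1$ independent of $C$, $k$ and~$\lambda$. Plancherel's theorem yields
\[
\tfrac{cr}2\,\|\hat h\|_{\Omega^c}\le\|(\omega-\omega_0)\hat h\|\le\kappa\big(\epsilon+C_1C^{-1/2}\big)+o(1).
\]
We now fix $C$ so large that, for all small~$\epsilon$ and then all large~$\lambda$,
\begin{equation}\label{eq:hout}
\|\hat h\|_{\Omega^c}\le\delta.
\end{equation}

\emph{Step 4: $\hat f(\omega)$ is localized for $\omega\in\Omega$.} We use no regularity of~$q$. The first identity in~\eqref{eq:adjoint} gives
\[
\ii\nabla_sf=(Y^p)^\top D_\lambda f+\rho,\qquad\rho=\ii(\nabla k)K_p^*q-\ii\lambda^{-1}(\dive Y^p)f,
\]
with $\|\rho\|\le(\kappa\epsilon+o(1))\|q\|$. By~\eqref{eq:sep}, $(Y^p)^\top$ has the smooth left inverse $L^p=(Y^p(Y^p)^\top)^{-1}Y^p$. Set $B=(Y^p-\bar Y)^\top L^p$, with columns~$B_l$. Then
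\begin{align*}
\ii\nabla_sf-\bar Y^\top D_\lambda f&=\rho+B(\ii\nabla_sf-\rho)\\
&=(I-B)\rho+\ii\sum_{l}\big(\partial_{s_l}(B_lf)-(\partial_{s_l}B_l)f\big).
\end{align*}
Both $B$ and its $s$-derivatives are $O(1/\lambda)$ on the support of~$k$. After the Fourier transform, $\ii\partial_{s_l}$ becomes a factor that is bounded on~$\Omega$. Therefore
\begin{equation}\label{eq:eigen}
\|(\bar Y^\top D_\lambda-\omega)\hat f\|_\Omega\le(\kappa\epsilon+o(1))\|q\|.
\end{equation}
Since $\bar Y^\top$ has a bounded left inverse and $\hat f(\omega)$ has compact support in $\inte\bX$, this also shows $\hat f(\omega)\in H_0^1$ for almost every $\omega\in\Omega$.

\emph{Step 5: use of the hypothesis on $W$.} Fix $\omega\in\Omega$, and let $z_\omega$ minimize $|H_{\bar Y}(z)-\omega|$ over $\bX\times\R^n$. A minimizer exists by~\eqref{eq:sep}. For every~$z$,
\[
|H_{\bar Y}(z)-H_{\bar Y}(z_\omega)|\le2|H_{\bar Y}(z)-\omega|.
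\]
Taking $z=z_0$ and using~\eqref{eq:sep} gives $|z_\omega-z_0|\le r$. Using~\eqref{eq:sep} again, with $z_\omega=(y,\eta)$, gives
\[
|x-y|^2+|\xi-\eta|^2\le4c^{-2}|\bar Y(x)^\top\xi-\omega|^2\qquad\forall\,(x,\xi)\in\bX\times\R^n.
\]
This remains true for complex~$\xi$, as one sees by separating real and imaginary parts and using the second inequality in~\eqref{eq:sep}. For $v\in H^1_0$, insert $\xi=D_\lambda v(x)/v(x)$ and multiply by $|v(x)|^2$. Where $v(x)=0$, the resulting inequality holds by~\eqref{eq:sep}. Integration gives
\[
\calD_{\lambda,z_\omega}(v)\le4c^{-2}\|(\bar Y^\top D_\lambda-\omega)v\|^2.
\]
Together with $\beta_W(\lambda)\ge1/2$, this implies
\[
\|v\|^2\le2\|P_Wv\|^2+8Cc^{-2}\|(\bar Y^\top D_\lambda-\omega)v\|^2.
\]
We apply this to $v=\hat f(\omega)$ and integrate over~$\Omega$. By \eqref{eq:basic} and~\eqref{eq:eigen}, choosing $\epsilon$ small and then $\lambda_0$ large ensures
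\begin{equation}\label{eq:fin}
\|\hat f\|_\Omega^2\le(2\theta^2\kappa^2+\delta)\|q\|^2\qquad\text{for }\lambda\ge\lambda_0.
\end{equation}

Finally, \eqref{eq:basic}, \eqref{eq:hout} and~\eqref{eq:fin} give
\[
\|q\|^2-\delta\|q\|\le\|\hat f\|_\Omega\|h\|+\|f\|\,\|\hat h\|_{\Omega^c}
\le\kappa\Big(\sqrt{2\theta^2\kappa^2+\delta}+\delta\Big)\|q\|.
\]
By~\eqref{eq:delta}, $\|q\|\le1/\sqrt2$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Universal lower bound]\label{thm:main}
In the setting of Section~\ref{sec:setting}, let Assumption~\ref{ass:rich} hold. Then there is $\Delta_0>0$, depending on the system, $\bX$, $\bU$ and~$T$, such that for every $\Delta t\in(0,\Delta_0]$ and every complete sequence of dictionaries,
\[
\liminf_{j\to\infty}\calI_T(\bV_j)\ \ge\ \liminf_{j\to\infty}\calI_{T,\Delta t}(\bV_j)\ \ge\ \frac12.
\]
Consequently, for each such $\Delta t$ and each $\theta<1/2$, there is $d\in\mathbb N$ with the following property. Every dictionary whose $L^2(\bX)$ distance to each monomial of degree at most~$d$ is at most $1/d$ satisfies $\calI_{T,\Delta t}(\bV)>\theta$.
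\end{theorem}
\begin{proof}
Fix $\theta\in[0,1/2)$ and take the maps $F_p$ from Lemma~\ref{lem:variation}. Both
\[
\gamma_p^+=F_0^{-1}\circ F_p\qquad\text{and}\qquad\gamma_p^-=F_{-p}^{-1}\circ F_0
\]
are deformations tangent to the rich tuple of that lemma. Let $a,r,C,\lambda_0$ and $\mathcal P^\pm$ be given by Proposition~\ref{prop:transport}. They do not depend on the dictionary.

Let $(\bV_j)$ be complete. The unit vectors $e\in H_0^1$ with $C\calD_{\lambda_0,z}(e)\le1/2$ for some $z$ with $|z-z_0|\le r$ are bounded in $H_0^1$. By Rellich's theorem, they form a precompact set in $L^2(\bX)$, on which $P_{\bV_j}\to I$ uniformly. Hence $\beta_{\bV_j}(\lambda_0)\ge1/2$ for all large~$j$. It remains to show that no dictionary $\bV$ satisfies both
\[
\beta_\bV(\lambda_0)\ge\tfrac12\qquad\text{and}\qquad\calI_{T,\Delta t}(\bV)\le\theta.
\]

Suppose that $\bV$ does. Put $V_p=\{(\varphi\circ F_p)|_\bX:\varphi\in\bV\}$ and $W=V_0$. If $p\in\mathcal P^+$ and $\psi\in W$, then $K_p\psi=\psi\circ\gamma^+_p\in V_p$. By Definition~\ref{def:prox},
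\[
\|Q_\bV K_p\psi\|\le\theta\|K_p\psi\|\le\theta\|K_p\|\,\|\psi\|.
\]
If $p\in\mathcal P^-$ and $\varphi\in\bV$, then Lemma~\ref{lem:rank} provides $\psi\in V_{-p}$ with $\|\varphi-\psi\|\le\theta\|\varphi\|$. Since $K_p\psi=\psi\circ\gamma_p^-\in W$,
\[
\|Q_WK_p\varphi\|\le\|K_p(\varphi-\psi)\|\le\theta\|K_p\|\,\|\varphi\|.
\]
Thus \eqref{eq:almost} holds from $\bV$ to $W$ with $\gamma^-$, and from $W$ to $\bV$ with~$\gamma^+$. Applying Proposition~\ref{prop:transport} alternately gives
\begin{equation}\label{eq:forever}
\beta_\bV(a^{2k}\lambda_0)\ge\tfrac12\qquad\forall\,k\in\mathbb N.
\end{equation}

Now choose $\chi\in C_c^\infty(\inte\bX)$ with $\|\chi\|=1$ and $C\int|x-x_0|^2|\chi|^2\,\mathrm dx\le1/4$, and let $e_\lambda=\chi e^{\ii\lambda\xi_0\cdot x}$. Then $\limsup_{\lambda\to\infty}C\calD_{\lambda,z_0}(e_\lambda)\le1/4$. Since $\bV$ has finite dimension, the Riemann--Lebesgue lemma gives $\|P_\bV e_\lambda\|\to0$. Hence $\limsup_{\lambda\to\infty}\beta_\bV(\lambda)\le1/4$, contradicting~\eqref{eq:forever}.

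If the last assertion failed for every~$d$, the counterexamples would form a complete sequence with $\calI_{T,\Delta t}\le\theta$.
\end{proof}

Definition~\ref{def:prox} includes times between sampling instants. These are not needed if $\g_0$ is rich, which is also generic, and if the observables are real analytic. In that case, one can take $c_k=0$ in~\eqref{eq:fields} and the final time $N\Delta t$ with $N=\lfloor T/\Delta t\rfloor$. Analyticity makes $\calK^t_u|_\bV$ injective, which is all that the proof of Lemma~\ref{lem:rank}(ii) uses. The bound $1/2$ then holds for the $N$-step predictions of the sampled-data system alone.

A dictionary used for control need not be large, but it usually contains the state.

\begin{corollary}\label{cor:state}
Let Assumption~\ref{ass:rich} hold, and suppose that the components of the fields in $\g$ span a dense subspace of $L^2(\bX)$. Then there is $c_*>0$ such that $\calI_T(\bV)\ge c_*$ for every dictionary, of any dimension, that contains $x_1,\dots,x_n$. Both hypotheses hold on a residual set of systems.
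\end{corollary}
\begin{proof}
Suppose that $\calI_T(\bV_j)\to0$ for such dictionaries. The set
\[
\mathcal H=\{\varphi\in L^2(\bX):\|Q_{\bV_j}\varphi\|\to0\}
\]
is a closed linear space that contains the components of every~$F^t_u$. Differentiating with respect to the durations of the constant pieces of~$u$ at zero shows that it contains all functions $\calL^{\bar u^1}\cdots\calL^{\bar u^k}x_l$ with $\bar u^1,\dots,\bar u^k\in\bU$. The components of the fields in $\g$ are linear combinations of these. Hence $\mathcal H=L^2(\bX)$ and $(\bV_j)$ is complete, contradicting Theorem~\ref{thm:main}. The last statement follows from Proposition~\ref{prop:generic}.
\end{proof}

Since Theorem~\ref{thm:main} gives the same constant on arbitrarily short horizons, it also constrains the generator, which is the object approximated in~\cite{BGSW}. For a dictionary $\bV\subset C^1(\R^n)$ and a compactly supported sampling distribution~$\mu$, the projection error of generator EDMD is
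\[
\varrho(\bV,\mu)=\sup\big\{\dist_{L^2(\mu)}(\calL^{\bar u}\varphi,\bV):\ \bar u\in\bU,\ \varphi\in\bV,\ \|\varphi\|_{L^2(\mu)}=1\big\}.
\]
Let $\mu^t_u$ be the distribution of $x(t;\hat x,u)$ when $\hat x$ is uniform on~$\bX$.

\begin{corollary}\label{cor:generator}
Let Assumption~\ref{ass:rich} hold. Then every complete sequence of $C^1$ dictionaries satisfies
\[
\sup_{u,\ t\in[0,T]}\varrho(\bV_j,\mu^t_u)\to\infty\qquad\text{as }j\to\infty.
\]
\end{corollary}
\begin{proof}
Suppose that the supremum is at most $R>0$ along a subsequence. Fix a member $\bV$ of it and an input~$u$. As long as $\calK^t_u|_\bV$ is injective, the projection $P_t$ onto $\calK^t_u\bV$ is continuous and piecewise $C^1$. Differentiating $P_t\calK^t_u\varphi=\calK^t_u\varphi$ gives
\[
\dot P_t\,\calK^t_u\varphi=(I-P_t)\calK^t_u\calL^{u(t)}\varphi\qquad\forall\,\varphi\in\bV,
\]
so $\|\dot P_tP_t\|\le R$. The operator $\dot P_t$ is self-adjoint and off-diagonal with respect to~$P_t$. Hence $\|\dot P_t\|\le R$ and $\|P_t-P_0\|\le Rt$.

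For $t\le T':=\min\{T,1/(4R)\}$, the quotient in~\eqref{eq:prox} is thus at most $1/4$ as long as injectivity holds. By Lemma~\ref{lem:rank}(i), injectivity cannot be lost on $[0,T']$. Therefore $\calI_{T'}(\bV)\le1/4$ along the subsequence, contradicting Theorem~\ref{thm:main} on the horizon~$T'$.
\end{proof}

\section{Examples}\label{sec:examples}

We begin with the van der Pol oscillator
\[
\dot x_1=x_2,\qquad\dot x_2=\mu(1-x_1^2)x_2-x_1+u,\qquad\mu\ne0,
\]
which is simulated in~\cite{BGSW} on $\bX=[-2,2]^2$. The change of coordinates $x=x_1$, $y=x_2-\mu(x_1-x_1^3/3)$ is polynomial with polynomial inverse, and it gives
\[
g_0=\big(y+\mu(x-x^3/3)\big)\partial_x-x\partial_y,\qquad g_1=\partial_y.
\]
Since $[g_1,g_0]=\partial_x$, the algebra $\g$ is closed under partial derivatives. It therefore contains $x\partial_x$ and $x^2\partial_x$. Splitting $g_0$ into eigenvectors of $\ad_{x\partial_x}$ shows that it contains $y\partial_x$, $x\partial_y$ and $x^3\partial_x$. The identities
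\begin{gather*}
[x^2\partial_x,x^k\partial_x]=(k-2)x^{k+1}\partial_x,\qquad
[y\partial_x,x^ky^l\partial_x]=kx^{k-1}y^{l+1}\partial_x,\\
[w\partial_x,x\partial_y]=w\partial_y-x(\partial_yw)\partial_x\quad\text{for polynomials }w
\end{gather*}
then produce all polynomial vector fields. Hence $\g$ is dense in $C^1(\bX,\R^2)$, and Theorem~\ref{thm:main} and both corollaries apply on every compact convex set with nonempty interior.

Density of $\g$ is not necessary. Consider the damped Duffing oscillator
\[
\dot x_1=x_2,\qquad\dot x_2=-\nu x_2-\alpha x_1-\alpha'x_1^3+u,\qquad\nu\alpha'\ne0,
\]
whose Lie algebra consists of fields of constant divergence. As above, $\g$ contains $\partial_1$, $\partial_2$, $x_1\partial_2$ and $x_1^2\partial_2$. The bracket $[x_1\partial_2,g_0]$ adds $x_1\partial_1-x_2\partial_2$. Splitting $g_0$ under this field adds $x_2\partial_1$ and $x_2\partial_2$, so $\g$ contains all affine fields.

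The homogeneous polynomials of each degree form an irreducible $\mathfrak{sl}_2$-module. Starting from the Hamiltonian $x_1^3$ and using the Poisson brackets $\{x_1^k,x_1^2x_2\}=kx_1^{k+1}$, we thus obtain all polynomial Hamiltonian fields. With $\tilde x=x-x_0$ and $\chi$ as in~\eqref{eq:Z}, the sum of $-\tilde x$ and the Hamiltonian field of $2\chi\tilde x_1\tilde x_2$ lies in the closure of~$\g$. It points inwards and equals $(\tilde x_1,-3\tilde x_2)^\top$ near~$x_0$. Hence $\g$ is rich by Lemma~\ref{lem:open}. Its components include all polynomials, so all three results apply again.

The last example shows that the obstruction is caused by the input and not by instability. The system
\[
\dot x=-x-x^3+u,\qquad\bX=[-1,1],
\]
is globally contracting. For $u\equiv0$, the function $\psi(x)=x/\sqrt{1+x^2}$ satisfies $\calL^0\psi=-\psi$. The spaces $\operatorname{span}\{1,\psi,\dots,\psi^j\}$ therefore form a complete sequence of exactly invariant dictionaries. However, $\g$ contains $x^k\partial_x$ for $k\le3$, and hence all polynomial fields. For $\bU=[-\epsilon,\epsilon]$ with any $\epsilon>0$, every complete sequence thus satisfies $\liminf_j\calI_T(\bV_j)\ge1/2$.

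Condition (E) cannot be dropped. If all $g_i$ are affine, the polynomials of degree at most~$j$ form a complete sequence with $\calI_T=0$, even when $\g$ contains all affine fields and thus satisfies~(S).

\section{Conclusions}\label{sec:conclusions}

For generic smooth control-affine systems, completeness and near invariance of a dictionary are incompatible. The worst-case relative prediction error is asymptotically at least $1/2$ on every horizon, and no choice of observables, amount of data or way of modeling the input dependence changes this. Pruning a dictionary to a tolerance below $1/2$ must leave some monomial of bounded degree poorly approximated.

The bound concerns the relative error of the worst observable. It does not exclude accurate prediction of the state, nor stability of Koopman-based MPC. It does support basing such guarantees on errors in the state, as in~\cite{SWSBM}, rather than on near invariance of the whole dictionary.

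Three questions remain open. We do not know whether $1/2$ can be replaced by~$1$. The degree $d$ and the constant $c_*$ are not explicit. Finally, our proofs use inputs that vary over the horizon. They do not settle the error of a single step with constant input, nor the generator error $\varrho(\bV,\mu)$ for one fixed distribution~$\mu$.

\end{document}
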